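\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\cM}{{\cal M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Minimax Estimation of Elastic Amplitude from Noisy, Randomly Warped Smooth Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the amplitude of a signal, that is, its orbit under time warping, can be recovered from $n$ randomly warped, scaled and translated copies observed in Gaussian white noise of level $\sigma$. The noiseless curves lie in a known H\"older ball of order $\beta>2$, with uniformly nondegenerate critical points and end slopes. The law of the warpings is unknown and otherwise unrestricted. For all $n\ge3$ and $\sigma>0$ we find the minimax risk in the Fisher-Rao elastic distance up to constant factors. It is $n^{-1/2}+\sigma^{2\beta(\beta-1)/(2\beta+1)}(\log n)^{-\beta(\beta+2)/(2\beta+1)}$ when $\sigma^2\log n\le1$, and $(\log\log n/\log n)^\beta$ at a fixed noise level. The optimal estimator never aligns the curves. It expresses each peak height through a local norm of the square-root velocity function and removes the effect of noise to high order. We also show that the Karcher mean of kernel-smoothed curves loses a power of $\sigma$, and that the Fisher-Rao center of the orbit can fail to be root-$n$ estimable when the orbit itself is.
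\end{abstract}

\section{Introduction}

Repeated recordings of one process, such as growth velocities of children or accelerations of a pen, usually show the same peaks and valleys at different times. The heights of these features form the {\it amplitude} of the data, and their timing forms the {\it phase}. Srivastava, Wu, Kurtek, Klassen and Marron \cite{SWKKM} made this distinction precise. They defined amplitude as an orbit under the group $\Gamma$ of increasing diffeomorphisms of $[0,1]$, and compared orbits by an elastic distance derived from the Fisher-Rao metric. To justify the construction statistically they posed the model
\begin{equation}\label{eq:source}
c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n,
\end{equation}
with an unknown signal $g$, random scales $c_i$, random warpings $\gamma_i\in\Gamma$ and random noise functions $e_i$. They solved the case in which each $e_i$ is a constant.

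In that case one curve already reveals the orbit of $g$ up to scale. With real noise it does not, and information must be pooled across curves whose warpings can never be recovered exactly. How much can pooling achieve? Should a growth study enroll more children, or measure each child more often?

We answer these questions when white noise of level $\sigma$ is added to curves of H\"older smoothness $\beta>2$ with nondegenerate critical points and end slopes (Definition \ref{def:class}). One may think of $N=\sigma^{-2}$ measurements per curve. The paper has two goals.

\begin{enumerate}
\item {\bf Optimal Estimation of the Orbit} (Sections 3 and 4): Put $L=\log n$, $\alpha=(\beta-1)/(2\beta+1)$ and
\begin{equation}\label{eq:b}
b=\begin{cases}(\sigma^2L)^{\alpha}/L,&\sigma^2L\le1,\\[2pt]
\min\{1,\ \log(e\sigma^2L)/L\},&\sigma^2L>1.\end{cases}
\end{equation}
We prove that the minimax risk in the elastic distance has order $n^{-1/2}+b^\beta$, for all $n\ge3$ and $\sigma>0$. The term $n^{-1/2}$ comes from the random scales. When it is removed by normalizing their sample mean, an abrupt transition appears at $n=N^{\beta-2+o(1)}$. With fewer curves one attains the rate $(nN)^{-\beta/(2\beta+1)}$, as if all warpings were known. With more curves the error improves only logarithmically.

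\item {\bf Limits of the Karcher Mean Template} (Section 5): The method of \cite{SWKKM} computes a Karcher mean of orbits and then selects a center in it. We show that the first step, applied after kernel smoothing, loses a power of $\sigma$. We also show that the center is a harder target than the orbit, for every estimator, over a polynomial range of sample sizes.
\end{enumerate}

\subsection{Past Techniques}

Most theory for nonparametric warping smooths each curve and then registers the smoothed curves. Examples are landmark registration \cite{KG}, dynamic time warping \cite{WG}, and the local variation method of Chakraborty and Panaretos \cite{CP}. These results give upper bounds as the error in each smoothed curve tends to zero. The consistency results for the Fisher-Rao template \cite{SWKKM,KSW} have no varying noise. Karcher means in quotient spaces are known to be biased by noise \cite{DATP}, and the recent study \cite{COJS} discusses this bias for the elastic mean and suggests smoothing to reduce it.

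Minimax theory is available when the warpings are shifts. The work closest to ours is that of Bigot and Gendre \cite{BGe}. They estimate the orbit of a signal of Sobolev smoothness $s$ with squared error $N^{-1}+(nN)^{-2s/(2s+1)}$, for $n$ at most of order $N^{1/6}$, and prove that the second term is necessary. At a fixed noise level, Bigot and Gadat \cite{BGa} obtain polynomial rates when the shifts have a known, ordinary smooth density. For cyclic shifts of a generic vector, of order $\sigma^6$ observations suffice as $\sigma\to\infty$ \cite{PWBRS}. Eqn. \ref{eq:b} shows that $\Gamma$ behaves differently: no sample size polynomial in $\sigma$ makes the error vanish. Without warping, the trade-off between $n$ and $N$ was settled by Cai and Yuan \cite{CY}. We know of no published counterpart for orbits under $\Gamma$.

\subsection{Proposed Approach}

The orbit of a piecewise monotone function is determined by its successive extreme values. Each of these is a linear functional of the curve plus a local squared norm of its square-root velocity function (SRVF). We write that norm, with a very small error, as a superposition of exponentials $e^{\ii\omega\dot f(t)}$. We estimate each exponential with small bias and possibly large variance, and average over the curves.

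The obstruction is geometric. One curve locates its peak only to within about $\sigma^{2\alpha}$. Suppose that all curves carry a ripple of height $h^\beta$, whose wavelength $h$ is slightly smaller than this. Then even a very large sample cannot tell whether the peaks always sit on crests of the ripple or always in its troughs. The two cases give different orbits.

Several tools come from the theory of nonlinear functionals. Approximating the absolute value by functions that have unbiased estimates, and proving lower bounds by matching moments, are ideas of Lepski, Nemirovski and Spokoiny \cite{LNS}, developed in \cite{CL,HJM}. The last of these papers also localizes with an independent pilot sample. Restricting products of frequencies to a hyperbolic region appears in \cite{KP,RLTV}. Our contributions are the reduction of the orbit to such functionals, a generating function that truncates degree and frequency together, and hypotheses that match moments while each stays exactly on one orbit.

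\section{Signal Representation and Metric}

\subsection{Observation Model}

Fix $\beta>2$, $A\ge2$ and $0<\kappa\le1/4$, and let $r=\lceil\beta\rceil-1$. Write $\|f\|$ for the $\ltwo$ norm on $[0,1]$. Write $\|f\|_\beta$ for the largest of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the H\"older constant of order $\beta-r$ of $f^{(r)}$.

\begin{definition}\label{def:class}
$\cM$ is the set of functions on $[0,1]$ with $\|f\|_\beta\le A$, with $|\dot f|+|\ddot f|\ge\kappa$ everywhere, and with $|\dot f(0)|,|\dot f(1)|\ge\kappa$.
\end{definition}

This set is compact in $C^2$. For $n\ge3$ and independent Brownian motions $W_i$, we observe
\begin{equation}\label{eq:model}
dY_i(t)=f_i(t)\,dt+\sigma\,dW_i(t),\qquad f_i=c_i(g\circ\gamma_i)+e_i\in\cM,
\end{equation}
where $c_i>0$, $e_i\in\real$ and $\gamma_i\in\Gamma$. Smoothness is imposed on the $f_i$ because $g$ is defined only up to warping. The number and the positions of the peaks are unknown. We consider two versions of the model.
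\begin{itemize}
\item In the {\it random model}, the triples $(c_i,e_i,\gamma_i)$ are i.i.d.\ and independent of the noise. Their joint law is unknown, and $Ec_i=1$.
\item In the {\it fixed model}, they are unknown and nonrandom, and $\frac1n\sum_ic_i=1$.
\end{itemize}

The letters $c,C$ denote positive constants that depend only on $\beta,A,\kappa$ and on parameters declared fixed. We write $\asymp$ for equality up to such factors.

\subsection{Elastic Distance and Swings}

We recall from \cite{SWKKM} that the SRVF of an absolutely continuous $f$ is $q_f=Q(\dot f)$, where $Q(x)={\rm sign}(x)\sqrt{|x|}$. Warping acts on SRVFs by the $\ltwo$ isometries $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. The orbit $[q]$ is the closure of $\{(q,\gamma):\gamma\in\Gamma\}$, and
$$d([q_1],[q_2])=\inf_{\gamma\in\Gamma}\|q_1-(q_2,\gamma)\|\ \ge\ \big|\,\|q_1\|-\|q_2\|\,\big| .$$
Note that $\|q_f\|^2$ is the total variation of $f$.

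\begin{definition}
The minimax risks ${\cal R}_{\rm ran}$ and ${\cal R}_{\rm fix}$ are the values of $\inf_{\hat q}\sup E\,d([\hat q],[q_g])$. The infimum is over all estimators, possibly randomized, and the supremum is over the random or the fixed model, respectively.
\end{definition}

We call the increments of $f$ over its maximal intervals of monotonicity the {\it swings} of $f$. Fix $\rho\le1/10$ with $20A\rho\le\kappa$ and $A(10\rho)^{\min(1,\beta-2)}\le\kappa/4$. Put $K=\lceil1/(10\rho)\rceil$ and $s_0=25\kappa\rho^2$. All lemmas and corollaries are proved in the appendix.

\begin{lemma}\label{lem:crit}
Let $f,\varphi\in\cM$.
\begin{enumerate}
\item[(a)] If $|\dot f(u)|\le\kappa/4$, then $[u-10\rho,u+10\rho]\subset(0,1)$ and $|\ddot f|\ge\kappa/2$ on this interval.
\item[(b)] The function $f$ has at most $K$ swings, each of modulus at least $s_0$.
\item[(c)] If $\|\dot f-\dot\varphi\|_\infty\le\kappa D/4$ with $D\le\rho$, then $f$ and $\varphi$ have equally many critical points. Corresponding ones are of the same type and are within $D/2$ of each other.
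\end{enumerate}
\end{lemma}

Let $s(f)\in\real^K$ list the swings in order, padded with zeros. Since $s(f_i)=c_is(g)$, the vector $s(g)$ equals $\bar s=\frac1n\sum_is(f_i)$ in the fixed model and $E\bar s$ in the random model. It is enough to estimate this vector.

\begin{lemma}\label{lem:orbit}
For $x\in\real^K$, let $q^x$ equal $\sqrt K\,Q(x_j)1\{|x_j|\ge s_0/2\}$ on the $j$th of $K$ equal subintervals of $[0,1]$. In both models, $d([q^x],[q_g])\le C|x-s(g)|$.
\end{lemma}

\section{Peak Heights and Orbit Estimation}

With new independent Brownian motions $W_i'$, form $Z_i=Y_i+\sigma W_i'$ and $\tilde Z_i=Y_i-\sigma W_i'$. Given $f_i$, these are independent observations of $f_i$ at noise level $\sqrt2\sigma$. We use $\tilde Z_i$ to locate the peaks roughly and $Z_i$ to measure them. We write $Z(k)=\int k\,dZ$.

\subsection{Height of a Peak}

Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. For $0<D\le\rho$ and $0<h\le1$, put $\chi_u(t)=\chi((t-u)/D)$ and
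$$a(y)=|y|\,\chi\Big(\frac y{3AD}\Big),\quad \hat a(\omega)=\frac1{2\pi}\int a(y)e^{-\ii\omega y}dy,\quad a_h(y)=\int\hat a(\omega)\chi(h\omega)e^{\ii\omega y}d\omega .$$

\begin{lemma}\label{lem:peak}
Let $f\in\cM$ have a critical point $t^*$ with $|t^*-u|\le D/2$. Then
\begin{equation}\label{eq:peak}
f(t^*)=\frac12\int|\dot\chi_u|\,f\ \pm\ \frac12\int\chi_u\,q_f^2,
\end{equation}
with the plus sign at a peak and the minus sign at a valley. Moreover, $\int|\hat a|\le CD$, and for every fixed $p>0$,
$$\Big|\int\chi_u\,\big(a_h(\dot f)-q_f^2\big)\Big|\le C\big(h^\beta+(h/D)^p\big).$$
\end{lemma}

Pointwise, $a_h$ approximates $a$ only to order $h$. The gain to $h^\beta$ comes from cancellation across the peak.

\subsection{Estimation of an Exponential}

Let $Z$ be an observation of $v\in\ltwo$ at noise level $\sqrt2\sigma$, and let $k_0,k_1,\ldots\in\ltwo$ be real. We want to estimate $e^{\ii x}$, where $x=\sum_j\inner v{k_j}$. In our application the later terms of this sum are smaller and noisier, so they should enter with lower degree.\\

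\noindent{\bf Algorithm 1: Estimate of $e^{\ii x}$}
\begin{enumerate}
\item Put $k(z)=\sum_{j\ge0}z^{j+1}k_j$, and expand
$$G(z)=\exp\Big(\ii Z(k(z))+\sigma^2\int_0^1k(z)^2\,dt\Big)=\sum_{l\ge0}G_lz^l .$$
\item Return $S_J=G_0+\dots+G_J$, which is a polynomial in $Z(k_0),\dots,Z(k_{J-1})$.
\end{enumerate}

\begin{lemma}\label{lem:exp}
Fix $1<R<2^{\beta-1}$ and $\theta_0<2^{-3/2}$. Suppose that $|\inner v{k_j}|\le M2^{-j(\beta-1)}$ and $\sigma\|k_j\|\le\tau2^{3j/2}$ for all $j$. Then, for $0<\theta\le\theta_0$,
$$|ES_J-e^{\ii x}|\le CR^{-J}e^{CM},\qquad (E|S_J|^2)^{1/2}\le2\theta^{-J}e^{C(M+\tau^2\theta^2)}.$$
\end{lemma}

\subsection{Swings of One Curve}

Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$. Their derivatives are taken piecewise. For $l=0,1$, write $(\Pi_jv)^{(l)}(t)=\inner v{\Lambda^l_{j,t}}$. Rescaling and Taylor's formula give
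\begin{equation}\label{eq:proj}
\|\Lambda^l_{j,t}\|\le C2^{j(l+1/2)},\qquad|\inner v{\Lambda^l_{j,t}}-v^{(l)}(t)|\le C\|v\|_\beta2^{-j(\beta-l)}.
\end{equation}
The next algorithm takes an observation $Z$ of $f$ and a known function $\varphi\in\cM$, which we call a {\it guide}. Its parameters are $D,h$ and integers $j_0,j_1,J\ge0$.\\

\noindent{\bf Algorithm 2: Swings of $f$ Given a Guide $\varphi$}
\begin{enumerate}
\item Apply Algorithm 1 to $dZ-\varphi\,dt$, with $k_0=\omega\Lambda^1_{j_0,t}$ and $k_j=\omega(\Lambda^1_{j_0+j,t}-\Lambda^1_{j_0+j-1,t})$ for $j\ge1$. Call the result $S_J(t,\omega)$. Here $x=\omega(\dot f-\dot\varphi)(t)$.
\item For each critical point $u$ of $\varphi$, with the sign given by its type, compute
$$\frac12\int|\dot\chi_u(t)|Z(\Lambda^0_{j_1,t})\,dt\pm\frac12{\rm Re}\iint\chi_u(t)\hat a(\omega)\chi(h\omega)e^{\ii\omega\dot\varphi(t)}S_J(t,\omega)\,d\omega\,dt .$$
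\item List these numbers in order between $Z(\Lambda^0_{j_1,0})$ and $Z(\Lambda^0_{j_1,1})$. Return the successive differences, padded with zeros, as $\hat s_\varphi\in\real^K$.
\end{enumerate}

\begin{lemma}\label{lem:one}
Let $f,\varphi\in\cM$, $w=2^{-j_0}$, $M=(\|\dot f-\dot\varphi\|_\infty+w^{\beta-1})/h$ and $\tau=\sigma w^{-3/2}/h$. With $R,\theta$ as in Lemma \ref{lem:exp}, we have $|E\hat s_\varphi|\le C(1+R^{-J}e^{CM})$ and
$$(E|\hat s_\varphi-E\hat s_\varphi|^2)^{1/2}\le C\big(\sigma2^{j_1/2}+D^2\theta^{-J}e^{C(M+\tau^2\theta^2)}\big).$$
If also $\|\dot f-\dot\varphi\|_\infty\le\kappa D/4$, then for every fixed $p$,
$$|E\hat s_\varphi-s(f)|\le C\big(2^{-j_1\beta}+h^\beta+(h/D)^p+D^2R^{-J}e^{CM}\big).$$
\end{lemma}

\subsection{Complete Estimation Algorithm}

Table 1 lists the parameters. We fix $\delta\in(0,1/2)$. The small constants $\epsilon_1,\epsilon_2,\epsilon_3$ and the large constant $C_0$ are chosen in Appendix B.

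\begin{table}[ht]
\begin{center}
\begin{tabular}{|c||c|c|}\hline
Item&Low noise: $\sigma^2L\le\epsilon_1$&High noise: $\sigma^2L>\epsilon_1$\\\hline
$w=2^{-j_0}$&least such $w\ge(\sigma^2\ell)^{1/(2\beta+1)}$&$1$\\\hline
$m$&$\epsilon_2\ell$&$\epsilon_3L/\log(e+\sigma^2L)$\\\hline
$h$&$\Delta/m$&$1/m$\\\hline
$D$&$\Delta^{1-\delta}$&$\rho$\\\hline
$2^{-j_1}$&$\asymp b_0$&$\asymp1/m$\\\hline
$J$&$\lfloor(\log_2n)/(2\beta+1)\rfloor$&$\lceil C_0m\rceil$\\\hline
\end{tabular}
\caption{Parameters, with $\ell=\log(n/\sigma)$, $\Delta=w^{\beta-1}$ and $b_0=(\sigma^2/n)^{1/(2\beta+1)}$.}
\end{center}
\end{table}

In low noise, each curve can select its own guide. In high noise no selection is reliable, and we use signed weights that favor suitable guides in expectation.

To define these weights, fix a projection $\Pi=\Pi_{j}$ with $\|(\Pi f)'-\dot f\|_\infty\le\kappa\rho/16$ on $\cM$, and let $V$ be its range. The compact set $\Pi\cM$ is covered by finitely many of the open sets $\{v\in V:\|\dot v-\dot\varphi\|_\infty<\kappa\rho/8\}$, $\varphi\in\cM$. Choose nonnegative functions $P_\varphi\in C_c^\infty(V)$, supported in these sets, whose sum is one on $\Pi\cM$. Write $P_\varphi(v)=\int_V\hat P_\varphi(\xi)e^{\ii\inner\xi v}d\xi$.\\

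\noindent{\bf Algorithm 3: Weights of the Guides}
\begin{enumerate}
\item In low noise, take a finite subset of $\cM$ whose derivatives approximate all derivatives from $\cM$ uniformly to within $\Delta$. Give weight one to a member minimizing $\|\dot\varphi-(\Pi_{j_0}\tilde Z)'\|_\infty$, and weight zero to the others.
\item In high noise, give each $\varphi$ of the finite cover the weight ${\rm Re}\int_{\|\xi\|\le m}\hat P_\varphi(\xi)S_J(\xi)\,d\xi$. Here $S_J(\xi)$ comes from Algorithm 1 applied to $\tilde Z$, with $k_0=\xi$ and $k_j=0$ for $j\ge1$.
\end{enumerate}

\noindent{\bf Complete Estimation Algorithm}
\begin{enumerate}
\item If $m<1$, set $\hat s=0$ and go to Step 4.
\item For each $i$, compute the weights from $\tilde Z_i$ and the vectors $\hat s_\varphi$ from $Z_i$. Let $\hat s_i$ be the weighted sum.
\item Let $\hat s$ be the projection of $\frac1n\sum_i\hat s_i$ onto the cube $[-2A,2A]^K$.
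\item Return the orbit $[q^{\hat s}]$.
\end{enumerate}

\section{Signal Estimation and Minimax Rates}

Our main result gives the exact order of the risk in the random model.

\begin{theorem}\label{th:ran}
In the random model (\ref{eq:model}), for all $n\ge3$ and $\sigma>0$,
$${\cal R}_{\rm ran}\asymp n^{-1/2}+b^\beta .$$
The Complete Estimation Algorithm, with $\delta$ small enough, attains this rate. If $\sqrt n\,b^\beta\to0$, then $\sqrt n\,E|\hat s-\bar s|\to0$, so the estimated swings have the same limit law as the average of the noiseless swings.
\end{theorem}

In the fixed model there is no term $n^{-1/2}$, and the point at which pooling stops working becomes visible.

\begin{theorem}\label{th:fix}
Fix $0<\eta\le1$. In the fixed model (\ref{eq:model}), for $n\ge3$ and $\sigma\le1$,
$${\cal R}_{\rm fix}\asymp\begin{cases}b_0^\beta=(\sigma^2/n)^{\beta/(2\beta+1)},& n\le\sigma^{-(2\beta-4)+\eta},\\[2pt] b^\beta,& n\ge\sigma^{-(2\beta-4)-\eta}.\end{cases}$$
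For the remaining $n$, we have $c(b_0^\beta+b^\beta)\le{\cal R}_{\rm fix}\le C\sigma^{-\eta}(b_0^\beta+b^\beta)$. The lower bound $cb_0^\beta$ holds even if all the warpings, scales and translations are known.
\end{theorem}

Both theorems rest on two lemmas. The first does not require the curves to share a signal.

\begin{lemma}\label{lem:upper}
For arbitrary nonrandom $f_1,\dots,f_n\in\cM$, we have $E|\hat s-\bar s|\le Cb^\beta$ in high noise. In low noise,
$$E|\hat s-\bar s|\le C(b_0^\beta+b^\beta+U),\qquad U=(\sigma^4/n)^\alpha(n/\sigma)^{5\delta}.$$
\end{lemma}

\begin{lemma}\label{lem:lower}
For all $n\ge3$ and $\sigma>0$, there are two instances of the random model, with $c_i=1$, $e_i=0$ and finitely supported warping laws, such that their signals satisfy $d([q_{g_0}],[q_{g_1}])\ge cb^\beta$, while the two laws of $(Y_1,\dots,Y_n)$ are within $1/2$ in total variation.
\end{lemma}

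All our lower bounds start from the parabola $f_*=-u^2/2$, where from now on $u=t-1/2$. Suppose that $p$ vanishes for $|u|\ge1/4$ and satisfies
\begin{equation}\label{eq:pert}
\|p^{(j)}\|_\infty\le C\varepsilon h^{\beta-j},\qquad 0\le j\le r+1,
\end{equation}
for some $h\le1$. Then $\|p\|_\beta\le C'\varepsilon$. For a small constant $\varepsilon$, adding one or two such functions to $f_*$ therefore gives a strictly concave member of $\cM$.

We also use Le Cam's two-point bound \cite[Ch.~2]{Tsy}. If two targets are at distance $x$ and the laws of the data are within $1/2$ in total variation, then every estimator has risk at least $x/4$ at one of them.\\

\noindent{\bf Proof of Theorems \ref{th:ran} and \ref{th:fix}:}
We begin with the lower bounds. Lemma \ref{lem:lower} gives $cb^\beta$ in the random model. It gives the same in the fixed model, since each of its instances is a mixture of fixed models with one signal.

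Next, let $\sigma\le1$, and take $c_i=1$, $e_i=0$ and identity warpings. Compare the signals $f_*$ and $f_*+\varepsilon h^\beta\chi(u/h)$, with $h=b_0/8$. Their total variations differ by $2\varepsilon h^\beta$. The Kullback-Leibler divergence of the data is at most $Cn\varepsilon^2h^{2\beta+1}/\sigma^2\le C\varepsilon^2$. This gives $cb_0^\beta$.

Finally, let $f_i=c_i'f_*$, where $c_i'\in\{1/2,3/2\}$ takes the larger value with probability $1/2$ under one hypothesis and $1/2+1/(4\sqrt n)$ under the other. These are random models with signal $(Ec_i')f_*$, and their divergence is at most $1/4$. This gives $cn^{-1/2}$.

For the upper bounds, Lemma \ref{lem:orbit} reduces the task to bounding $E|\hat s-s(g)|$. In the random model $E|\bar s-s(g)|\le Cn^{-1/2}$, and we apply Lemma \ref{lem:upper} conditionally on the $f_i$. In high noise that lemma suffices. (High noise meets the first range of Theorem \ref{th:fix} only for bounded $n$ and $1/\sigma$.)

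In low noise, put $\nu=n\sigma^{2\beta-4}$ and $B=\sigma^{2\alpha\beta}$. Then
$$b_0^\beta=B\nu^{-\beta/(2\beta+1)},\qquad U=B\nu^{-\alpha}(n/\sigma)^{5\delta},\qquad BL^{-\beta}\le b^\beta\le B,$$
and $n/\sigma=\nu\sigma^{3-2\beta}$. Take $\delta$ small in terms of $\eta$ and $\beta$. There are three cases.
\begin{itemize}
\item If $\nu\ge\sigma^{-\eta}$, then $n/\sigma\le\nu^{1+(2\beta-3)/\eta}$, so $L^\beta(n/\sigma)^{5\delta}\le C\nu^\alpha$. Hence $b_0^\beta\le U\le Cb^\beta$.
\item If $\nu\le\sigma^\eta$, then $b^\beta\le b_0^\beta$ and $U/b_0^\beta=\nu^{1/(2\beta+1)}(n/\sigma)^{5\delta}\le1$.
\item In between, $B\nu^{-\alpha}\le b_0^\beta+B\le L^\beta(b_0^\beta+b^\beta)$ and $L^\beta(n/\sigma)^{5\delta}\le C\sigma^{-\eta}$.
\end{itemize}
This proves Theorem \ref{th:fix}.

For Theorem \ref{th:ran}, the first case with $\eta=1$ covers $n\ge\sigma^{3-2\beta}$. For smaller $n$ we have $\sqrt n\,b_0^\beta\le\sigma^{1/2}$ and $\sqrt n\,U\le\sigma^{1/2}(n/\sigma)^{5\delta}\le\sigma^{1/4}$. Thus, in all cases,
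$$E|\hat s-\bar s|\le C\big(\min(1,\sigma)^{1/4}n^{-1/2}+b^\beta\big).$$
This gives the upper bound. It also gives the last assertion, because $\sqrt n\,b^\beta\to0$ forces $\sigma\to0$. $\Box$\\

Two other observation schemes follow from the same arguments. The first answers the design question raised in the introduction.

\begin{corollary}\label{cor:grid}
In the random model, suppose that we observe only the values $f_i(k/N)$, $k=1,\dots,N$, with independent standard normal errors, where $3\le n\le N^{p_0}$ for a fixed $p_0$. Then the minimax risk has order
$$n^{-1/2}+N^{-\beta(\beta-1)/(2\beta+1)}(\log n)^{-\beta(\beta+2)/(2\beta+1)}.$$
It is $O(n^{-1/2})$ if and only if $N$ is at least of order $n^{(2\beta+1)/(2\beta(\beta-1))}(\log n)^{-(\beta+2)/(\beta-1)}$.
\end{corollary}

The second covers noise that is itself a function, as in Eqn. \ref{eq:source}. Integrated Brownian motion is an example.

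\begin{corollary}\label{cor:smooth}
Suppose that we observe $f_i+X_i$, where the $X_i$ are independent copies of a continuous centered Gaussian process, independent of the $f_i$. Assume that its law is fixed and known, and that its Cameron-Martin space contains $C_c^\infty(0,1)$. Then, in both models, the minimax risk has order $(\log\log n/\log n)^\beta$ as $n\to\infty$.
\end{corollary}

\section{Comparison with the Karcher Mean Template}

\subsection{Karcher Mean of Smoothed Curves}

The usual way to apply \cite{SWKKM} to noisy data is to smooth first. Fix an even $C^\infty$ kernel $\Phi$, of any order, supported in $[-1,1]$ and with integral one. Let $\hat f_i(t)=\int h^{-1}\Phi((t-t')/h)\,dY_i(t')$ for $t\in[0,1]$. To exclude boundary effects, we let the smoother see data on $[-1,2]$. Let $[\mu]_n$ be any minimizer of $\frac1n\sum_id([\mu],[q_{\hat f_i}])^2$.

\begin{theorem}\label{th:karcher}
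There are $c,h_0>0$ with the following property. For every $\sigma\le1$ and every nonrandom bandwidth $h\le h_0$, there is a signal $g\in\cM$, smooth on $[-1,2]$, such that when all $f_i=g$,
$$E\,d([\mu]_n,[q_g])\ge c\,\sigma^{2\beta/(\beta+3)}\qquad\mbox{for every }n .$$
\end{theorem}

In particular, the worst-case risk does not vanish at a fixed noise level. For every $\beta>2$, the exponent is smaller than the exponent $2\alpha\beta$ of $\sigma$ in $b^\beta$.\\

\noindent{\bf Proof:} Let $S$ be the supremum of $\frac1n\sum_i\sup_\gamma\inner{(q,\gamma)}{q_{\hat f_i}}$ over unit vectors $q$. Expanding the squares shows that the cost of $\mu$ exceeds its infimum by at least $(\|\mu\|-S)^2$. A minimizer therefore has norm $S$.

Take $q=1$ on $[0,1/2]$ and $q=-1$ on $(1/2,1]$. For each $t\in(0,1)$, its orbit contains every function that is nonnegative on $[0,t]$, nonpositive on $[t,1]$, and has squared norm $1/2$ on each part. So, for any random point $t$,
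\begin{equation}\label{eq:S}
ES\ge\frac{E\sqrt{V_+}+E\sqrt{V_-}}{\sqrt2},
\end{equation}
where $V_+$ is the upward variation of $\hat f_1$ on $[0,t]$ and $V_-$ is its downward variation on $[t,1]$.

Let $g=f_*+\varepsilon h^\beta\vartheta(u/h)$. Here $\vartheta\in C_c^\infty(-1,1)$ is even, vanishes near $0$, and satisfies $\Phi*\vartheta\ge1$ near $0$. The swings of $g$ are $\pm1/8$, so $\|q_g\|=1/2$, and it suffices to bound $ES-1/2$ from below. The noise $X=\hat f_1-E\hat f_1$ is stationary, with standard deviation of order $z=\sigma/\sqrt h$.

Put $y=c'\min(1,z/h^2)$ for a small constant $c'$. Let $t$ be whichever of the points $1/2\pm hy$ has the larger value of $X$. Then $EX(t)=\frac12E|X(1/2+hy)-X(1/2-hy)|\ge czy$, with $c$ independent of $c'$. The parabola loses only $h^2y^2/2\le c'zy/2$. Hence each of the differences $H=\hat f_1(t)-\hat f_1(0)$ and $H=\hat f_1(t)-\hat f_1(1)$ satisfies
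$$E(8H-1)\ge c\big(h^\beta+\min(z,z^2/h^2)\big),\qquad E(8H-1)^2\le C(h^{2\beta}+z^2).$$
Their positive parts are lower bounds for $V_+$ and $V_-$. For all real $x$ we have $\sqrt{(1+x)_+}\ge1+x/2-x^2/2$. If $z\le z_0$ and $h\le h_0$ for small constants $z_0,h_0$, the quadratic term is absorbed, and Eqn. \ref{eq:S} gives
$$ES-\tfrac12\ge c\big(h^\beta+\min(\sigma h^{-1/2},\sigma^2h^{-3})\big)\ge c\,\sigma^{2\beta/(\beta+3)}.$$
For the last step, compare $h$ with $\sigma^{2/(\beta+3)}$.

If $z>z_0$, take $t=1/2$ instead. The derivative of $\hat f_1$ is Gaussian, with bounded mean and standard deviation of order $z/h$. After decreasing $h_0$, we have $EV_+\ge cz/h$ and $EV_+^2\le C(z/h)^2$. The Paley-Zygmund inequality gives $E\sqrt{V_+}\ge c\sqrt{z/h}\ge2$, so $ES-1/2\ge1/2$. $\Box$

\subsection{Center of the Orbit}

In \cite{SWKKM}, a single signal is selected from the orbit by requiring that the population Karcher mean of the $\gamma_i^{-1}$ be the identity. This mean is taken on the unit sphere of $\ltwo$, where a warping $\gamma$ is represented by $\sqrt{\dot\gamma}$. Under noise, this choice has a cost of its own.

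\begin{theorem}\label{th:center}
Restrict the random model by this centering condition and by $Ee_i=0$. For $n\ge3$ and $\sigma\le1$,
$$\inf_{\hat g}\sup E\|\hat g-g\|\ge c\,(\sigma^4/n)^{(2\beta-3)/(4\beta+2)}.$$
Consequently, if $n\sigma^{2\beta-3}\to\infty$ and $n\le\sigma^{-(2\beta-3)-3/(2\beta+1)}$, then the orbit can be estimated at rate $n^{-1/2}$ but its center cannot.
\end{theorem}

\noindent{\bf Proof:} Under the first hypothesis, all $f_i=g=f_*$. Under the second, $f_i=f_*\pm p$ with fair random signs. Here $p=\varepsilon h^\beta\vartheta(u/h)$, the function $\vartheta\in C_c^\infty(1,2)$ is nonzero, and $h=(\sigma^4/n)^{1/(4\beta+2)}/8$. The chi-squared divergence for one curve is $\cosh(\|p\|^2/\sigma^2)-1\le C\varepsilon^4/n$. The laws of the full data are therefore within $1/2$ in total variation.

We now compute the centered signal under the second hypothesis. Put $\lambda=\varepsilon h^{\beta-2}$ and $v=u/h$. Then $f_*\pm p=f_*\circ\zeta_\pm$, where in the coordinate $u$ the warping $\zeta_\pm$ equals $h\sqrt{v^2\mp2\lambda\vartheta(v)}$ on $[h,2h]$ and is the identity elsewhere. Let $\psi_\pm$ be the square root of the derivative of $\zeta_\pm^{-1}$. Outside $[h,2h]$ both functions equal one. Inside, $\psi_+-\psi_-=\lambda(\vartheta(v)/v)'+O(\lambda^2)$. Hence $\|\psi_+-\psi_-\|^2\asymp h^{2\beta-3}$.

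The Karcher mean $\bar\gamma$ of the two warpings $\zeta_\pm^{-1}$ corresponds to the midpoint $(\psi_++\psi_-)/\|\psi_++\psi_-\|$. On $0\le t\le1/2$ it therefore has the constant slope
$$1+\tau=\frac4{4-\|\psi_+-\psi_-\|^2},\qquad\tau\asymp h^{2\beta-3}.$$
Take $g=f_*\circ\bar\gamma^{-1}$ and $\gamma_\pm=\bar\gamma\circ\zeta_\pm$. Composition on the right is an isometry, so the warpings $\gamma_\pm^{-1}=\zeta_\pm^{-1}\circ\bar\gamma^{-1}$ have the identity as their Karcher mean. Since $g(t)=f_*(t/(1+\tau))$ for $t\le1/2$, we get $\|g-f_*\|\ge c\tau$. The two-point bound now applies.

The resulting lower bound, multiplied by $\sqrt n$, is $c(n\sigma^{2\beta-3})^{2/(2\beta+1)}$. On the other hand, $4\alpha\beta=2\beta-3+3/(2\beta+1)$, so in the stated range $b^\beta\le\sigma^{2\alpha\beta}\le n^{-1/2}$ for small $\sigma$. Theorem \ref{th:ran} completes the proof. $\Box$\\

Table 2 collects the resulting conditions for the rate $n^{-1/2}$.

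\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|c|}\hline
Target and method&Order of $N=\sigma^{-2}$&$\beta=4$&Status\\\hline
Orbit, our estimator&$n^{(2\beta+1)/(2\beta(\beta-1))}$&$n^{3/8}$&necessary and sufficient\\\hline
Orbit, smoothed Karcher mean&$n^{(\beta+3)/(2\beta)}$&$n^{7/8}$&necessary\\\hline
Center, any estimator&$n^{2/(2\beta-3)}$&$n^{2/5}$&necessary\\\hline
\end{tabular}
\caption{Precision needed per curve for root-$n$ estimation. The first row omits the logarithmic factor given in Corollary \ref{cor:grid}.}
\end{center}
\end{table}

\section{Discussion}

For smooth nondegenerate curves in Gaussian noise, we have found the exact order of the error in estimating the elastic orbit under random warping, scaling and translation. Consistent estimation is possible at every noise level, without knowing the law of the warpings. However, once the error reaches about the $\beta$th power of the uncertainty in one peak's location, further curves contribute very little. Only more precise curves help substantially.

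Several questions remain. Theorem \ref{th:fix} leaves a factor $\sigma^{-\eta}$ near the transition. For the center we have proved only a lower bound. Our estimator uses $\beta$, $A$ and $\kappa$, its search for a guide is not designed for efficient computation, and we have not tested it on data. An adaptive version that searches over splines would be a natural next step.

\appendix

\section{Proofs of Lemmas \ref{lem:crit}--\ref{lem:one}}

\noindent{\bf Proof of Lemma \ref{lem:crit}}:
(a) Since $\dot f$ is $A$-Lipschitz, $u$ is at distance at least $3\kappa/(4A)\ge15\rho$ from both endpoints. Also $|\ddot f(u)|\ge3\kappa/4$, and $\ddot f$ changes by at most $\kappa/4$ over a distance $10\rho$.

(b) By (a), critical points are strict extrema, at distance more than $10\rho$ from each other and from the endpoints. A swing adjacent to a critical point has modulus at least $(\kappa/4)(10\rho)^2=s_0$. If there is no critical point, use $|\dot f|\ge\kappa/2$ on $[0,10\rho]$.

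(c) By (a), every critical point of one function is within $D/2$ of a critical point of the other. The separation in (b) makes this an order-preserving bijection. Types alternate, and $\dot f(0)$ and $\dot\varphi(0)$ have the same sign. $\Box$\\

\noindent{\bf Proof of Lemma \ref{lem:orbit}}:
If $\lambda$ is an absolutely continuous nondecreasing map of $[0,1]$ onto itself, then $(q,\lambda)\in[q]$ \cite{LRK,Bru}. To see this, approximate $\sqrt{\dot\lambda}$ in $\ltwo$ by smooth positive unit vectors. The corresponding isometries converge on continuous $q$, and hence on all $q$.

Let $p$ be piecewise linear, with one piece for each swing of $g$ and the same increments. Both $q_g$ and $q^{s(g)}$ have the form $(q_p,\lambda)$, since the nonzero entries of $s(g)$ have modulus at least $s_0$. So $d([q^x],[q_g])\le\|q^x-q^{s(g)}\|$.

Compare one entry $x_j$ with the entry $y$ of $s(g)$. If $y=0$, the thresholded value of $Q(x_j)$ has modulus at most $|x_j|\sqrt{2/s_0}$. If $|y|\ge s_0$, it differs from $Q(y)$ by at most $2|x_j-y|/\sqrt{|y|}$. $\Box$\\

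\noindent{\bf Proof of Lemma \ref{lem:peak}}:
The support of $\chi_u$ lies in $I=[t^*-3D,t^*+3D]$, where $|\ddot f|\ge\kappa/2$. We have $\chi_u(t^*)=1$, and $\chi_u$ is monotone on each side of $t^*$. Integrating $\chi_u|\dot f|$ by parts on each side gives Eqn. \ref{eq:peak}. On $I$ we have $|\dot f|\le3AD$, so $q_f^2=a(\dot f)$ there.

The second derivative of $|y|\chi(y)$ is twice the Dirac mass plus a $C_c^\infty$ function. The Fourier transform of $|y|\chi(y)$ is therefore smooth, with $k$th derivative $O((1+|\omega|)^{-2-k})$. Rescaling gives $\int|\hat a|\le CD$ and $|\hat a^{(k)}(\omega)|\le C_k|\omega|^{-2-k}$, uniformly in $D$.

The transform of $a_h-a$ is $\hat a(\omega)(\chi(h\omega)-1)$. It vanishes for $|\omega|\le1/h$, and its $k$th derivative has $\mathbb L^1$ norm at most $C_kh^{k+1}$. Hence all moments of $a_h-a$ vanish, and
$$|(a_h-a)(y)|\le C_kh(1+|y|/h)^{-k}\qquad\mbox{for every }k.$$

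Substitute $y=\dot f(t)$ on $I$, with inverse $t(y)$. The error becomes $\int(a_h-a)F$, where $F(y)=\chi_u(t(y))|t'(y)|$ on $\dot f(I)$ and $F=0$ elsewhere. We have $0\le F\le2/\kappa$. For $|y|\le\kappa D/4$, the point $t(y)$ is within $D$ of $u$, so $F=|t'|$. By the inverse function theorem, this function has H\"older norm of order $\beta-2$ at most $C$. Its Taylor polynomial $P$ of degree $r-2$ at $0$ thus satisfies, on all of $\real$,
$$|F(y)-P(y)|\le C|y|^{\beta-2}+C\,1\{|y|>\kappa D/4\}.$$
Since $\int(a_h-a)P=0$, integrating the product of the last two displays gives the bound. $\Box$\\

\noindent{\bf Proof of Lemma \ref{lem:exp}}:
For $|z|<2^{-3/2}$, the series $k(z)$ converges in complex $\ltwo$, and $G$ is almost surely holomorphic. The Gaussian moment generating function gives
$$EG(z)=H(z):=\exp\Big(\ii\sum_jz^{j+1}\inner v{k_j}\Big),\qquad E|G(z)|^2=|H(z)|^2e^{2\sigma^2\|k(z)\|^2}.$$
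The function $H$ is holomorphic for $|z|<2^{\beta-1}$, is bounded by $e^{CM}$ for $|z|\le R$, and has $H(1)=e^{\ii x}$. By Cauchy's formula and Fubini's theorem, $EG_l$ is its $l$th Taylor coefficient. So $|EG_l|\le R^{-l}e^{CM}$, and summing over $l>J$ gives the first bound.

On $|z|=\theta$ we have $\sigma\|k(z)\|\le C\tau\theta$. Cauchy's formula and Minkowski's inequality give $(E|G_l|^2)^{1/2}\le\theta^{-l}e^{C(M+\tau^2\theta^2)}$. Summing over $l\le J$ gives the second bound. $\Box$\\

\noindent{\bf Proof of Lemma \ref{lem:one}}:
Only $|\omega|\le2/h$ occurs. By Eqn. \ref{eq:proj}, Lemma \ref{lem:exp} applies to $v=f-\varphi$ with $CM$ and $C\tau$ in place of $M$ and $\tau$. The weights in the double integral have total mass at most $CD^2$. So its mean is within $CD^2R^{-J}e^{CM}$ of $\int\chi_ua_h(\dot f)$, which is itself $O(D^2)$. Minkowski's inequality bounds its standard deviation.

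Since $\int|\dot\chi_u|=2$, the linear terms and the endpoint values have bias $O(2^{-j_1\beta})$ and standard deviation $O(\sigma2^{j_1/2})$. This proves the first two bounds. The third follows from Lemmas \ref{lem:crit}(c) and \ref{lem:peak}. $\Box$

\section{Proofs of Lemmas \ref{lem:upper} and \ref{lem:lower} and the Corollaries}

\noindent{\bf Proof of Lemma \ref{lem:upper}}:
{\it Low noise.} We choose $\epsilon_2\le1$ below, independently of $\epsilon_1$. Since $\sigma^2\ell\le\epsilon_1+\sqrt{\epsilon_1}$ and $\ell\ge\frac12\log(1/\epsilon_1)$, a small $\epsilon_1$ then ensures that $m\ge1$, that $D\le\rho$, and that $\Delta^\delta$ is as small as needed.

In the piecewise Legendre basis, the noise in the $n$ functions $\Pi_{j_0}\tilde Z_i$ has $n(r+1)/w\le Cn/\sigma$ coordinates, each $N(0,2\sigma^2)$. All are bounded by $\sigma\sqrt{12\ell}$, except on an event of probability at most $C(\sigma/n)^2$. Since $\hat s$ is bounded, that event contributes at most $Cb_0^\beta$. Outside it,
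$$\|(\Pi_{j_0}\tilde Z_i)'-\dot f_i\|_\infty\le C(w^{\beta-1}+\sigma\sqrt\ell\,w^{-3/2})\le C\Delta .$$
Every selected guide then satisfies $\|\dot\varphi_i-\dot f_i\|_\infty\le C\Delta\le\kappa D/4$.

Condition on such values of the $\tilde Z_i$. The $\hat s_i$ are then independent, and Lemma \ref{lem:one} applies with $M\le Cm$ and $\tau^2=\sigma^2m^2/w^{2\beta+1}\le m^2/\ell\le m$. Take $R=2^{\beta-1-\delta}$ and $\theta=2^{-3/2-\delta}$. Choose $\epsilon_2$ so small that the exponential factors in that lemma are at most $(n/\sigma)^\delta$. The choice of $J$, and the bound $\Delta\ge\sigma$, give
$$R^{-J}+\theta^{-J}n^{-1/2}\le Cn^{-\alpha+\delta},\qquad D^2\le C(\sigma^2\ell)^{2\alpha}\sigma^{-2\delta}\le C\sigma^{4\alpha}(n/\sigma)^{3\delta}.$$
So the terms containing $J$ contribute at most $CU$ to the bias and standard deviation of the average. The terms containing $j_1$ contribute at most $Cb_0^\beta$. With $p=\beta/\delta$ we have $(h/D)^p\le h^\beta$, and $h\le Cb$ because $\ell\ge L$. Finally, projection onto a cube containing $\bar s$ cannot increase the error.

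{\it High noise.} Here $\min(1,1/m)\le Cb$, which settles the case $m<1$. Let $m\ge1$, and take $R=2$ and $\theta=\frac14(1+\sigma^2m)^{-1/2}$. Every use of Algorithm 1, whether for a guide or for a weight, has $M\le Cm$ and $\tau\le C\sigma m$. Choose $C_0\ge1$ so large that $R^{-J}e^{CM}\le e^{-m}$. Then choose $\epsilon_3\le1$ so small that
$$\theta^{-J}e^{C(M+\tau^2\theta^2)}\le\exp\big(Cm\log(e+\sigma^2m)\big)\le e^{C\epsilon_3L}\le n^{1/8}.$$
Note that $\sigma2^{j_1/2}\le C/\theta$ as well.

Since $\hat P_\varphi$ decays faster than any power, the weight of $\varphi$ has mean $P_\varphi(\Pi f_i)+O(m^{-\beta})$ and second moment $O(n^{1/4})$. By Lemma \ref{lem:one}, every $\hat s_\varphi$ has bounded mean and second moment $O(n^{1/4})$. If $P_\varphi(\Pi f_i)>0$, then $\|\dot f_i-\dot\varphi\|_\infty\le\kappa\rho/4$, so this mean is $s(f_i)+O(m^{-\beta})$.

The number of guides is a constant, and $Z_i$ is independent of $\tilde Z_i$. Hence $E\hat s_i=s(f_i)+O(m^{-\beta})$ and $E|\hat s_i|^2\le Cn^{1/2}$. The error of the average is at most $C(m^{-\beta}+n^{-1/4})\le Cm^{-\beta}$, because $m\le L$. $\Box$\\

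\noindent{\bf Proof of Lemma \ref{lem:lower}}:
Let $0<w\le1/8$, let $m\ge1$ be an integer, and put $h=\varepsilon w^{\beta-1}/(2m)$. For $k=0,\dots,2m$, put $x_k=kh$ and
$$F_k(u)=-\frac{u^2}2+\chi\Big(\frac uw\Big)\Big(x_ku-\frac{x_k^2}2+\varepsilon h^\beta\sin^2\frac{\pi u}{2h}\Big).$$
Since $x_k\le\varepsilon w^{\beta-1}$ and $h\le w$, the terms containing $x_k$ satisfy Eqn. \ref{eq:pert} at scale $w$, and the ripple satisfies it at scale $h$. So each $F_k$ is a strictly concave member of $\cM$, with both end values equal to $-1/8$.

For $|u|\le w$ we have $F_k(u)=-(u-x_k)^2/2+\varepsilon h^\beta\sin^2(\pi u/(2h))$. Its derivative vanishes at $x_k$. The maximum of $F_k$ is therefore exactly $0$ for even $k$, and exactly $\varepsilon h^\beta$ for odd $k$.

The map $\zeta_k(u)={\rm sign}(u-x_k)\sqrt{F_k(x_k)-F_k(u)}$ is a smooth increasing diffeomorphism onto an interval that depends only on the parity of $k$. Thus $F_k=F_j\circ\zeta_j^{-1}\circ\zeta_k$ whenever $j$ and $k$ have the same parity. All even $F_k$ are warpings of $g_0=F_0$, and all odd $F_k$ are warpings of $g_1=F_1$. Their total variations are $1/4$ and $1/4+2\varepsilon h^\beta$, so $d([q_{g_0}],[q_{g_1}])\ge ch^\beta$.

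Draw $F_k$ with probability $2^{1-2m}\binom{2m}k$, using even $k$ in one instance and odd $k$ in the other. The signed weights $\pi_k=(-1)^k2^{1-2m}\binom{2m}k$ annihilate all polynomials in $k$ of degree less than $2m$, and $\sum_k|\pi_k|=2$. The function $\xi_k=(F_k-F_0)/\sigma$ is a quadratic polynomial in $k$. For small $\varepsilon$ it satisfies $\|\xi_k\|^2\le T:=w^{2\beta+1}/\sigma^2$.

Let $p_0,p_1$ be the densities of one observed curve in the two instances, with respect to its law when $f_i=F_0$. By the Cameron-Martin formula, under that law,
$$E(p_0-p_1)^2=\sum_{k,k'}\pi_k\pi_{k'}e^{\inner{\xi_k}{\xi_{k'}}}\le4\sum_{j\ge m}\frac{T^j}{j!}\le8\Big(\frac{eT}m\Big)^m,$$
provided that $eT/m\le1/2$. The terms with $j<m$ vanish because $\inner{\xi_k}{\xi_{k'}}^j$ has degree at most $2j$ in $k$. If also $(eT/m)^m\le n^{-4}$, the total variation distance for $n$ curves is at most $n\cdot\sqrt2\,n^{-2}\le1/2$.

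It remains to choose $w$ and $m$. If $\sigma^2L\le1$, take $w=(\sigma^2L)^{1/(2\beta+1)}/8$ and $m=\lceil4L\rceil$. Then $eT/m\le1/e$. Otherwise, put $\lambda=\log(e\sigma^2L)$, and take $w=1/8$ and $m=\lceil8L/\lambda\rceil$. Then $T\le8^{-5}\sigma^{-2}$, so $m/(eT)\ge8^6e^{\lambda-2}/\lambda\ge2e^{\lambda/2}$. In both cases the two conditions hold, and $h\ge cb$. $\Box$\\

\noindent{\bf Proof of Corollary \ref{cor:grid}}:
Put $\sigma^2=1/N$, and use the inner product $N^{-1}\sum_kv_1(k/N)v_2(k/N)$ for observations and kernels. The lower bound $cn^{-1/2}$ is unchanged, and it settles the case of bounded $N$. For large $N$ we are in low noise. The proof of Lemma \ref{lem:lower} still applies, since $w\ge1/(8N)$ and so $\xi_k$ is nonzero at no more than $12wN$ design points.

For the upper bound, let $\Pi_j$ be the piecewise polynomial least squares fit for $2^j\le cN$. Its Gram matrices are uniformly close to the continuous ones, so Eqn. \ref{eq:proj} and the bound for the guides hold. At finer levels, reuse the finest such fit. The corresponding $k_j$ vanish, so Lemma \ref{lem:exp} still applies.

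The only change is an error $O(N^{-\beta})$ in the linear terms and $O(N^{1-\beta}/h)$ in the exponent $x$. This adds a bias of at most $C(N^{-\beta}+D^2N^{1-\beta}/h)\le CN^{1-\beta}\log N$. That is $O(b^\beta)$, because $\alpha\beta<\beta-1$. $\Box$\\

\noindent{\bf Proof of Corollary \ref{cor:smooth}}:
The covariance operator $\Sigma$ of $X_i$ satisfies $\Sigma\le\sigma^2I$ on $\ltwo$ for some fixed $\sigma$. Adding independent generalized Gaussian noise with covariance $\sigma^2I-\Sigma$ produces Eqn. \ref{eq:model}. Lemmas \ref{lem:orbit} and \ref{lem:upper} then give the upper bound.

For the lower bound, take $w=1/8$ in the proof of Lemma \ref{lem:lower}. The differences $F_k-F_0$ are combinations, with bounded coefficients, of the two fixed functions $u\chi(8u)$ and $\chi(8u)$. Their squared Cameron-Martin norms are therefore at most $8^{-5}\sigma_1^{-2}$ for some fixed $\sigma_1>0$. The same computation, in the Cameron-Martin inner product, gives the bound $cb^\beta$ at noise level $\sigma_1$ for all large $n$. $\Box$

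\end{document}
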